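\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\sign{{\rm sign}}
\def\var{{\rm Var}}
\def\cov{{\rm Cov}}
\def\IC{{\rm IC}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{center}
{\Large\bf The Sharp Threshold of Selection Consistency for Binary GLIM with Gaussian Covariates and Unbounded Signal\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent {\it Abstract:}
We study variable selection in binary generalized linear models with canonical or non-canonical links. The $p$ covariates are Gaussian with a well-conditioned unknown covariance, and $\ln p/\ln^2n\to\infty$. The variance of the linear predictor is at least one and has no upper bound, so the data may be completely separated. We show that the hyper-$g$ marginal likelihood, combined with the model prior of the EBIC, is selection consistent under two conditions on the coefficients. For independent covariates, the first is necessary with its exact constant and the second is necessary in order. This gives the exact minimax threshold when the number $k$ of relevant covariates diverges. For links with a finite third moment, the EBIC itself can miss this threshold by a power of $n$. For example, with independent covariates and $k\to\infty$ unit coefficients the threshold is $n=k\log_2p$, while the EBIC fails for every $\gamma$ if $n=o(k^{3/2})$.
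\end{quotation}

\section{Introduction}

In genetic and medical studies, a binary trait is often governed by a growing number $k$ of covariates hidden among $p\gg n$ candidates. The extended BIC (EBIC) of Chen and Chen (2008) is a standard criterion for finding them. Its selection consistency was established for generalized linear models (GLIM) with canonical links by Chen and Chen (2012). Luo and Chen (2011) treated non-canonical links and diverging $k$, with $k\ln p=o(n^{1/3})$. The EBIC approximates a posterior probability, and Barber, Drton and Tan (2016) justified the underlying Laplace approximation in high dimensions. For the posterior itself, Lee, Chae and Martin (2025) proved consistency for canonical links under conditions that include $k^3\ln p=o(n)$; see also Li and Lu (2026).

These results rest on a nearly quadratic log likelihood. For a binary response, this is in tension with a diverging number of parameters. As effects accumulate, the standard deviation $B$ of the linear predictor grows and most success probabilities approach 0 or 1. Eventually the data become completely separated (Cand\`es and Sur (2020), Chardon, Lerasle and Mourtada (2024)). Both phenomena are visible in Luo and Chen (2011), although their conditions exclude them. In their simulation design the nonzero coefficients are 1 or 1.3, so $B\to\infty$. In their leukemia analysis three different pairs of genes have log likelihood within $3\times10^{-6}$ of zero, so the maximum likelihood can hardly rank them. It is natural to ask when consistent selection is possible without a bound on $B$, and whether the EBIC achieves it.

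Parts of the picture are known. A necessary condition in terms of mutual information goes back to Jin, Kim and Rao (2011) and Scarlett and Cevher (2017). For one-bit observations, the latter matched it for exact recovery with bounded $k$ and weak signals. Mazumdar and Sangwan (2025) studied the order of the sample size for equal coefficients. Estimation rates for large $B$ are given by Hsu and Mazumdar (2024) and Kuchelmeister and van de Geer (2024). Let $b$ be the smallest nonzero coefficient in absolute value. For noiseless responses, linear methods recover the model when $b/B$ exceeds the order $\sqrt{\ln p/n}$ (see Neykov, Liu and Cai (2016)). Near-optimal $L_2$ estimators do so when $b/B$ exceeds $k\ln p/n$, up to logarithmic factors (Jacques et al.\ (2013), Matsumoto and Mazumdar (2024)).

In this article, we answer both questions for Gaussian covariates in ultra-high dimensional feature space. The links covered include logit, probit, complementary log-log and cauchit. The mutual information condition turns out to be insufficient. Because the other coefficients are unknown, $b/B$ must also be at least of order $\sqrt{k\ln p}/n$. The Bayesian criterion that the EBIC approximates is consistent when the first condition holds strictly and the second holds with a diverging factor. It needs no knowledge of $k$, $b$, $B$ or the covariance, and it allows $k\ln p$ to be proportional to $n$. For strong signals with $k\to\infty$ and $k\ln p=o(n)$, the minimax threshold is $b/B\approx1.39\sqrt k\ln p/n$, whatever the link. In contrast, for links with a finite third moment and $B\gg n/k$, the EBIC needs $b/B$ to be at least of order $k/n$. We note that the consistency theorems cited in the first paragraph allow non-Gaussian designs, which ours do not.

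Section 2 contains the main results. Section 3 derives the minimax threshold and gives examples and a fast procedure. The proofs are collected in the Appendix.

\section{Selection Consistency for Binary GLIM with Unbounded Signal}

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent, with $x_i\sim N(0,\Sigma)$ in $\R^p$ and
\[
y_i=1\{\xi_i\le\eta_i\},\qquad \eta_i=x_i^\top\beta .
\]
Here $\xi_i$ is independent of $x_i$ and has a known distribution function $F$. This is the binary GLIM with link $F^{-1}$. Put
\[
s_0=\{j:\beta_j\ne0\},\quad k=|s_0|,\quad b=\min_{j\in s_0}|\beta_j|,\quad B^2=\beta^\top\Sigma\beta .
\]
Everything except $F$ may depend on $n$. For a model $s\subset\{1,\dots,p\}$, we write $x^s$ and $\beta^s$ for subvectors and $X(s)$ for the corresponding columns of the design matrix $X$. The likelihood of a vector $v\in\R^n$ of linear predictors is $L(y|v)=\prod_iF(v_i)^{y_i}\{1-F(v_i)\}^{1-y_i}$. We use the following conditions.

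\begin{description}
\item[C1] $\ln p/\ln^2n\to\infty$ and $1\le k\le n$.
\item[C2] $F$ has a positive, bounded and continuous density $f$, the function $J=f^2/\{F(1-F)\}$ is integrable, and $F(-t)+1-F(t)=O(1/t)$ as $t\to\infty$.
\item[C3] The eigenvalues of $\Sigma$ lie in $[1,K]$ for a constant $K$, and $B\ge1$.
\end{description}

Condition C1 includes the usual case $\ln p=n^\kappa$. Condition C2 holds for the four links named above, and it does not require a concave log likelihood.

The EBIC is
\[
\mbox{EBIC}_\gamma(s)=-2\ln\sup_{\beta^s}L(y|X(s)\beta^s)+|s|\ln n+2\gamma\ln\binom p{|s|},\qquad\gamma\ge0 .
\]
We compare it with its integrated version. Given $g$, let $\beta^s\sim N(0,g\{X(s)^\top X(s)\}^{-1})$, and let $g>0$ have density $(1+g)^{-2}$. This is a hyper-$g$ prior (Liang et al.\ (2008), Saban\'es Bov\'e and Held (2011)). Let $V_s(y)$ be the prior mean of $L(y|X(s)\beta^s)$, with $V_\emptyset(y)=L(y|0)$. Define
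\[
\IC_\gamma(s)=-2\ln V_s(y)+2\gamma\ln\binom p{|s|},\qquad |s|\le n .
\]

We now define the quantities that govern consistency. Let $h(u)=-u\ln u-(1-u)\ln(1-u)$, and let $F_\delta$ be the convolution of $F$ with $N(0,\delta^2)$. Let $U$ and $Z$ be independent centered normal variables with variances $B^2-\delta^2$ and $\delta^2$. Put
\[
I_B(\delta)=E\,h(F_\delta(U))-E\,h(F(U+Z)),\qquad0\le\delta\le B .
\]
This is the mutual information $I(y;Z|U)$ of a response with linear predictor $U+Z$. For $M\subset s_0$, let $\delta_M^2=\var(\eta_1|x_1^{M^c})$. Then $I_B(\delta_M)=I(y_1;x_1^M|x_1^{M^c})$. By C3, $\delta_M\ge\|\beta^M\|$, with equality if $\Sigma=I$. Define
\[
\rho_n=\min_{\emptyset\ne M\subset s_0}\frac{nI_B(\delta_M)}{|M|\ln p},\qquad
\nu_n=\frac{nb}{B\sqrt{k\ln p}} .
\]

\begin{theorem}\label{suff}
Assume C1--C3. Let $\gamma=\gamma_n\to\gamma_\infty\in[1,\infty)$ with $(\gamma-1)\ln p/\ln n\to\infty$. If $\liminf\rho_n>\gamma_\infty$ and $\nu_n\to\infty$, then
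\[
\sum_{s\ne s_0,\ |s|\le n}\exp\left[-\tfrac12\{\IC_\gamma(s)-\IC_\gamma(s_0)\}\right]\to0\quad\mbox{in probability}.
\]
In particular, $s_0$ is the unique minimizer of $\IC_\gamma$ with probability tending to 1.
\end{theorem}

The choice $\gamma^*=1+\sqrt{\ln n/\ln p}$ has $\gamma_\infty=1$. The next theorem shows that, for independent covariates, no other method can relax either condition.

\begin{theorem}\label{nec}
Assume C1--C3 with $\Sigma=I$, and let $\hat s$ be any selection procedure.
\begin{itemize}
\item[(1)] If $\limsup\rho_n<1$, then the probability of correct selection, averaged over the permutations of the coordinates of $\beta$, tends to 0.
\item[(2)] Fix $\epsilon\in(0,1)$. Let $\mathcal N$ be the set of vectors obtained from $\beta$ by multiplying each coordinate by a factor in $[1-\epsilon,1+\epsilon]$ and then permuting the coordinates. If $\nu_n\to0$, then the infimum over $\mathcal N$ of the probability of correct selection tends to 0.
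\end{itemize}
\end{theorem}

Part (1) is the known information bound of Scarlett and Cevher (2017), adapted to our conditions. Part (2) is a different obstruction, which arises even if the values of all coefficients are known to within one percent. We do not determine the exact boundary when $\nu_n$ stays bounded away from 0 and $\infty$. This window does not affect the minimax threshold in Section 3.

\begin{theorem}\label{fail}
Assume C1--C3, $\int|t|^3dF(t)<\infty$ and $k\to\infty$. Suppose that
\[
n(1+b)=o(Bk).
\]
Then, with probability tending to 1, a proper submodel of $s_0$ separates the data completely. On this event, $s_0$ does not minimize any criterion of the form $-2\ln\sup_{\beta^s}L(y|X(s)\beta^s)+{\rm pen}(s)$ whose penalty is smaller at proper submodels of $s_0$ than at $s_0$. This includes $\mbox{\rm EBIC}_\gamma$ for every $\gamma\ge0$, even if $\gamma$ is chosen from the data.
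\end{theorem}

Thus the maximum likelihood gives the same value to all separating models, while the integrated likelihood still tells them apart.

The proofs use two lemmas. Let $\Phi$ be the standard normal distribution function, and put
\[
c_*=\frac1{\sqrt{2\pi}}\int h(\Phi(t))\,dt\approx0.72,\qquad
D(r,\delta)=I_B\big(\sqrt{r^2+\delta^2}\big)-I_B(r).
\]

\begin{lemma}\label{info}
Under C2, the following hold uniformly in $B\ge1$.
\begin{itemize}
\item[(i)] The map $v\mapsto I_B(\sqrt v)$ is nondecreasing and concave.
\item[(ii)] $I_B(\delta)\asymp\min(\delta,\delta^2)/B$.
\item[(iii)] If $\delta\to0$, then $I_B(\delta)\sim\frac12\delta^2EJ(\eta_1)$. If $\delta\to\infty$ and $\delta=o(B)$, then $I_B(\delta)\sim c_*\delta/B$.
\item[(iv)] If $r+\delta=o(B)$, then $D(r,\delta)\ge c\delta^2/\{B(1+r+\delta)\}$ for a constant $c>0$. If also $r=o(1+\delta)$, then $D(r,\delta)\sim I_B(\delta)$.
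\end{itemize}
\end{lemma}

Let $y_i^*$ be $y_i$ flipped independently with probability $n^{-2}$. Let $q_r(\cdot|t)$ be the Bernoulli probability function with mean $n^{-2}+(1-2n^{-2})F_r(t)$. For $N\le n$ triples $(W_i,Z_i,y_i)$, define
\[
\Lambda=\sum_{i=1}^N\ln\frac{q_r(y_i^*|W_i+Z_i)}{q_{\sqrt{r^2+\delta^2}}(y_i^*|W_i)} .
\]

\begin{lemma}\label{test}
Let the $Z_i$ be i.i.d.\ $N(0,\delta^2)$.
\begin{itemize}
\item[(i)] If $(Z_i)_i$ is independent of $(W_i,y_i)_i$, then $P(\Lambda\ge t)\le e^{-t}$.
\item[(ii)] Suppose that the triples are i.i.d., that $W_i\sim N(0,B^2-r^2-\delta^2)$ is independent of $Z_i$, and that $P(y_i=1|W_i,Z_i)=F_r(W_i+Z_i)$. Write $D=D(r,\delta)$. Then, for large $n$ and all $t\ge1$,
\[
P(|\Lambda-ND|>t+1)\le2\exp\left\{-\frac{ct^2}{(ND+t)\ln n}\right\}.
\]
\end{itemize}
\end{lemma}

The proof of Theorem \ref{suff} follows the testing approach to posterior consistency (Ghosal, Ghosh and van der Vaart (2000)). The tests are conditional likelihood ratios, as in Gr\"unwald, Henzi and Lardy (2024). The usual prior mass bound loses a factor $n^{O(k)}$, which can overwhelm the evidence for a weak covariate. We avoid this by conditioning only on the column space of the retained covariates. Given that space, their part of the true linear predictor is spherically distributed in it, just as under the $g$-prior. The loss then depends essentially on the number of omitted covariates. No expansion of the likelihood is needed.

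\section{The Minimax Threshold and Examples}

Given $k$, $B\ge1$ and $b\le B/\sqrt k$, let $\mathcal C(k,B,b)$ be the class of pairs $(\Sigma,\beta)$ that satisfy C3, have $\beta^\top\Sigma\beta=B^2$, and have exactly $k$ nonzero coefficients, each of absolute value at least $b$.

\begin{corollary}\label{minimax}
Assume C1, C2 and $k\to\infty$. Put $R_n=nI_B(b\sqrt k)/(k\ln p)$. If $\liminf R_n>1$, then $\IC_{\gamma^*}$ is selection consistent uniformly over $\mathcal C(k,B,b)$. If $\limsup R_n<1$, then the worst-case probability of correct selection over this class tends to 0 for every procedure.
\end{corollary}

By Lemma \ref{info}(ii), the critical value of $b$ has the order
\begin{equation}\label{order}
\sqrt{\frac{B\ln p}n}+\frac{B\sqrt k\,\ln p}n .
\end{equation}
A least favorable configuration has one major effect and $k-1$ small ones. This resembles the genetic setting that motivated Luo and Chen (2011). In the following examples $k\to\infty$, and statements about the EBIC assume a finite third moment.

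\begin{description}
\item[Example 1 (many small effects).] If $Bk\ln p=o(n)$, Lemma \ref{info}(iii) gives the regular threshold $b^2=2\ln p/\{nEJ(\eta_1)\}$. If instead $n/B\ll k\ln p\ll n$, the threshold is
\[
b=\frac{B\sqrt k\,\ln p}{c_*\,n}
\]
for every link. When also $B\gg n/k$, the EBIC fails whenever the smallest coefficient is $o(Bk/n)$. The ratio of the two scales is of order $\sqrt k/\ln p$.

\item[Example 2 (equal effects).] Let $\Sigma=I$ and let all nonzero coefficients be $\pm1$. Then $B=\sqrt k$ and $I_B(B)\to\ln2$, so the threshold is $n=k\log_2p$. The EBIC fails if $n=o(k^{3/2})$. Hence, for $\ln p=n^\kappa$ and $k=\lfloor n^a\rfloor$ with $2/3<a<1-\kappa$, the probability of correct selection tends to 1 for $\IC_{\gamma^*}$ and to 0 for the EBIC.

\item[Example 3 (one weak effect).] Let $\Sigma=I$, $B\ge n^2$ and $\ln p\ll k\ll n/\ln p$. Let one coefficient be $b$ and let the other $k-1$ be equal and larger. The information condition asks only that $b/B$ exceed a multiple of $\ln p/n$. The EBIC needs at least the order $k/n$. By Theorems \ref{suff} and \ref{nec}, the true order is their geometric mean, $\sqrt{k\ln p}/n$.
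\end{description}

Like the EBIC, the integrated criterion involves a search over models. For independent covariates and known $k$, the order (\ref{order}) is reached in $O(np)$ operations. The procedure is normalized binary iterative hard thresholding (Jacques et al.\ (2013), Matsumoto and Mazumdar (2024)), run on disjoint batches. Take as many batches of sizes $n_l=2^{l-1}\lceil k\ln p\rceil$ as the sample allows, and start from any unit vector $\theta_0$. On batch $l$, compute
\[
v_l=\sqrt{2/\pi}\,\theta_{l-1}+n_l^{-1}\sum_i\{2y_i-1-\sign(x_i^\top\theta_{l-1})\}x_i .
\]
Keep the $k$ coordinates of $v_l$ that are largest in absolute value, and normalize to obtain the unit vector $\theta_l$.

\begin{theorem}\label{fast}
Assume C1--C3 with $\Sigma=I$, and $\int|t|\,dF(t)<\infty$. If $b$ exceeds a sufficiently large constant multiple of (\ref{order}), then the last iterate has support $s_0$ with probability tending to 1.
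\end{theorem}

\section{Appendix: Technical Proofs}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on the model under consideration. Inequalities are asserted for large $n$. We use the Gaussian logarithmic Sobolev inequality (Gross (1975)) in the following form. If $G$ is a Lipschitz function with values in $(0,1)$ and $Z\sim N(0,\delta^2)$, then
\begin{equation}\label{lsi}
h(EG(u+Z))-Eh(G(u+Z))\le\frac{\delta^2}2\,E\frac{G'^2}{G(1-G)}(u+Z).
\end{equation}
This is the sum of the usual inequalities for $G$ and $1-G$.

\begin{proof}[Proof of Lemma \ref{info}]
(i) Write the linear predictor as $W+Z+Z'$, with independent normal terms of variances $B^2-v-a$, $a$ and $v$. Then $I_B(\sqrt{v+a})-I_B(\sqrt v)=I(y;Z|W)\ge0$. Increasing $v$ removes from the conditioning a variable independent of $Z$, which cannot increase this information. So the increments decrease in $v$.

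(ii) and (iii). By (\ref{lsi}), $I_B(\delta)\le\frac12\delta^2EJ(\eta_1)\le C\delta^2/B$. Revealing $\xi$ gives
\[
I_B(\delta)\le I(y;Z|U,\xi)=Eh\big(\Phi((U-\xi)/\delta)\big)\le c_*\delta/\sqrt{B^2-\delta^2}.
\]
Together with $I_B\le\ln2$, this proves all the upper bounds.

For the lower bounds, (i) allows us to assume $\delta\le B/2$. Pass to a subsequence on which $\delta$ and $B$ converge in $[0,\infty]$. We have $I_B(\delta)=E\psi(U)$, where $\psi(u)=h(F_\delta(u))-Eh(F(u+Z))$ is the mean Kullback--Leibler divergence of Bernoulli$(F(u+Z))$ from Bernoulli$(F_\delta(u))$. If $\delta\to0$, then $\liminf\psi(u)/\delta^2\ge J(u)/2$. If $\delta$ has a finite positive limit, then $\psi(u)$ has a positive limit. If $\delta\to\infty$, then $\psi(\delta u)\to h(\Phi(u))$. In each case, Fatou's lemma applied to the integral against the density of $U$ gives the lower bounds.

(iv) Let $v=r^2+\delta^2$. For fixed $a>1$, concavity gives
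\[
\delta^2\,\frac{I_B(\sqrt{av})-I_B(\sqrt v)}{(a-1)v}\le D(r,\delta)\le I_B(\delta).
\]
By (ii), $I_B(\sqrt{av})\ge2I_B(\sqrt v)$ for a large constant $a$, and the first claim follows. For the second claim, pass to a subsequence. If $\delta\to0$, then $v\to0$, and we use (iii) with $a=2$. If $\delta\ge c$, then $r=o(\delta)$, so $I_B(r)=o(I_B(\delta))$ by (ii), and we use $D(r,\delta)\ge I_B(\delta)-I_B(r)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{test}]
Each ratio in $\Lambda$ has mean 1 over $Z_i$, so (i) is Markov's inequality. In (ii), a summand $\ell$ satisfies $|\ell|\le2\ln n$, $Ee^{-\ell}=1$ and $E\ell=I(y^*;Z|W)$. The last quantity differs from $D$ by at most $2h(n^{-2})\le1/n$. The inequality $x^2\le(2+x_+)(x-1+e^{-x})$ gives $E\ell^2\le(2+2\ln n)E\ell$. Bernstein's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
{\it Step 1: reductions.} If $B>n^2$, multiply $\beta$ by $n^2/B$. By C2, each response changes with probability $O(n^{-2}\ln n)$. So the sample is unchanged with probability tending to 1, and each $I_B(\delta_M)$ changes by $o(1/n)$. Also $\nu_n$ is unchanged. We may therefore assume $B\le n^2$.

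Taking $M=s_0$ in $\rho_n$ gives $k\ln p\le n$, so $k\ln n=o(n)$. Fix $\gamma'$ and $\epsilon>0$ such that $\gamma'<\liminf\rho_n$ and $(1-5\epsilon)\gamma'>\gamma_\infty$.

For $M\subset s_0$, write $m=|M|$ and $A=s_0\setminus M$. Each $V_s$ is a probability function on $\{0,1\}^n$, and it depends on $X$ only through the column space $E_s$ of $X(s)$. Hence
\[
\sum_{s\ne s_0:\ s\cap s_0=A,\ |s|\le n}\left\{\binom pk\Big/\binom p{|s|}\right\}^\gamma V_s(y)=\Omega_MQ_M(y),
\]
where $\Omega_M$ is a constant and $Q_M$ is a probability function that depends only on $X(M^c)$. For $j<n$, the ratio $\binom p{j+1}/\binom pj$ lies in $[p/(2n),p]$. At most $p^l$ models add $l$ irrelevant covariates to $A$. With $\vartheta=p^{1-\gamma}(2n)^\gamma$, it follows that
\[
\Omega_M\le p^{\gamma m}\sum_{l\ge0}\vartheta^l\le2p^{\gamma m},\qquad\Omega_\emptyset\le2\vartheta .
\]
By assumption, $\vartheta$ tends to 0 faster than any power of $n$.

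Let $\cB_M=\{\Omega_MQ_M(y)>n^{-m-1}V_{s_0}(y)\}$. If no $\cB_M$ occurs, the sum in the theorem is at most $n^{-1}(1+1/n)^k\le e/n$. So it suffices to show $P(\bigcup_M\cB_M)\to0$. Note that $\sum_{M\ne\emptyset}(n^{-2m}+e^{-cn})\to0$.

\medskip
{\it Step 2: the marginal likelihood dominates the true law.} Let $\eta=X\beta$. Let $\cE$ be the event that $B\sqrt n/2\le\|\eta\|\le2B\sqrt n$ and that every factor of $L(y|\eta)$ is at least $n^{-2}$. Then $P(\cE)\to1$. Since $f$ is bounded, on $\cE$ we have
\begin{equation}\label{perturb}
L(y|\eta)\le2L(y|\eta+v')\quad\mbox{whenever }\|v'\|\le n^{-4}.
\end{equation}

Let $S_j$ be the area of the unit sphere in $\R^j$, so that $S_{j+1}\le\pi S_j$. If a spherical vector $v$ in dimension $j$ has density $\chi$ for $\ln\|v\|$, then its Lebesgue density is $\chi(\ln\|v\|)/(S_j\|v\|^j)$. Under the prior, $v=X(s_0)\beta^{s_0}$ is spherical in $E_{s_0}$, and $\|v\|^2$ is $g$ times an independent chi-square variable with $k$ degrees of freedom. As $\ln g$ has density $g/(1+g)^2$, the prior density $\varpi$ of $v$ satisfies
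\begin{equation}\label{prior}
\varpi(v)\ge n^{-C}/(S_k\|v\|^k),\qquad1\le\|v\|\le n^3 .
\end{equation}
A ball of radius $n^{-4}$ in dimension $j\le n$ has volume at least $n^{-5j}$. Integrating (\ref{perturb}) over such a ball in $E_{s_0}$ gives, for every $y^0\in\{0,1\}^n$,
\begin{equation}\label{crude}
P(y=y^0,\ \cE\,|\,X)\le n^{Ck}V_{s_0}(y^0).
\end{equation}

Call $M$ {\it small} if $\delta_M/B\le(k\ln n/n)^{1/4}$, and {\it large} otherwise. For small $M$ we improve (\ref{crude}). Let
\[
\tilde X=X(A^c)-X(A)\Sigma_{AA}^{-1}\Sigma_{AA^c},
\]
which is independent of $X(A)$. Write $\eta=\eta_A+\tilde\eta$, where $\tilde\eta=\tilde X(M)\beta^M$ and $\eta_A\in E_A$. The coordinates of $\tilde\eta$ have variance at most $K\delta_M^2=o(B^2)$. So $A\ne\emptyset$, and the coordinates of $\eta_A$ have variance $(1-o(1))B^2$.

Let $\cG$ be the $\sigma$-field generated by $E_A$ and $\tilde X$. It determines $E_s$ for every $s\supset A$, and hence $V_{s_0}$ and $Q_M$. The law of $(E_A,\eta_A)$ is invariant under orthogonal maps of $\R^n$. Therefore, given $\cG$, the vector $\eta_A$ is spherical in $E_A$, and its norm keeps its unconditional law. This is a scaled chi law with $n$ degrees of freedom, for which the logarithm has density at most $n$. So the conditional density of $\eta_A$ is at most $n/(S_{k-m}\|\eta_A\|^{k-m})$.

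Put $\Delta_M=C(k\delta_M^2/B^2+m\ln n)$ and $\cE_M=\{(k-m)\ln(\|\eta\|/\|\eta_A\|)\le\Delta_M\}$. The event $\cE_\emptyset$ is certain. For $M\ne\emptyset$, outside an event of probability $n^{-2m}+2e^{-cn}$, we have
\[
\|\eta_A\|^2\ge nB^2/2,\quad\|\tilde\eta\|^2\le2nK\delta_M^2,\quad\eta_A^\top\tilde\eta\le2\|\eta_A\|\delta_M\sqrt{Km\ln n}.
\]
These inequalities imply $\cE_M$, because $\ln(\|\eta\|/\|\eta_A\|)\le(2\eta_A^\top\tilde\eta+\|\tilde\eta\|^2)/(2\|\eta_A\|^2)$.

Now let $v'$ range over the ball of radius $n^{-4}$ in the $m$-dimensional orthogonal complement of $E_A$ in $E_{s_0}$. On $\cE\cap\cE_M$, (\ref{prior}) shows that the conditional density of $\eta_A$ is at most $n^{C(m+1)}e^{\Delta_M}\varpi(\eta+v')$. Multiply this by (\ref{perturb}), average over $v'$, and integrate over $\eta_A$. The map $(\eta_A,v')\mapsto\tilde\eta+\eta_A+v'$ into $E_{s_0}$ is one-to-one and preserves Lebesgue measure. We obtain
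\begin{equation}\label{fine}
P(y=y^0,\ \cE\cap\cE_M\,|\,\cG)\le n^{C(m+1)}e^{\Delta_M}V_{s_0}(y^0).
\end{equation}

\medskip
{\it Step 3: empty and large $M$.} Summing (\ref{fine}) over the $y^0$ for which $\cB_\emptyset$ occurs gives $P(\cB_\emptyset\cap\cE)\le n^C\Omega_\emptyset\to0$.

For $M\ne\emptyset$, put $U_i=E(\eta_i|x_i^{M^c})$ and $Z_i=\eta_i-U_i$. The $Z_i$ are i.i.d.\ $N(0,\delta_M^2)$ and are independent of $X(M^c)$. Let $P^M$ be the law under which $X$ is unchanged and $y$ is drawn from $Q_M$. Under $P^M$, the vector $Z$ is independent of $(X(M^c),y)$.

Let $M$ be large and write $I=I_B(\delta_M)$. By Lemma \ref{info}(ii), $nI\ge cn\delta_M^2/B^2$, so $k\ln n=o(nI)$ uniformly in $M$. Also $nI\ge\gamma'm\ln p$. Form $\Lambda$ with $W=U$, $r=0$, $\delta=\delta_M$ and $N=n$, and let $\mathcal T=\{\Lambda\ge(1-4\epsilon)nI\}$. By Lemma \ref{test}(ii) and C1,
\[
P(\mathcal T^c)\le2e^{-cm\ln p/\ln n}\le n^{-2m}.
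\]
By (\ref{crude}), the definition of $\cB_M$ and Lemma \ref{test}(i),
\[
P(\cB_M\cap\cE\cap\mathcal T)\le n^{Ck+m+1}\,\Omega_MP^M(\mathcal T)\le e^{-\epsilon nI/2}\le n^{-2m}.
\]

\medskip
{\it Step 4: a pilot estimate.} For small $M$, the test may depend only on $\cG$, $y$ and independent randomization. So $U$ has to be estimated. We use the maximum score method of Manski (1975), only as a device of the proof.

Let $n_1=\lfloor\epsilon n\rfloor$. Restriction to the first $n_1$ coordinates is almost surely one-to-one on $E_{s_0}$. As a measurable function of its image, choose an orthogonal basis of the image consisting of vectors of norm $\sqrt{n_1}$. Extend these vectors to the columns of a basis matrix $X'$ of $E_{s_0}$. Then $X'$ is a function of $E_{s_0}$. Moreover $X'=X(s_0)\Gamma$, where $\Gamma$ depends only on the first $n_1$ rows. Given those rows, the later rows $x_i'$ are i.i.d.\ centered Gaussian. Since $k=o(n)$, their covariance has eigenvalues in $[1/2,2]$ with probability tending to 1. We work on this event.

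Put $d=kB/n$ and $\alpha_0=\max(d,d^{1/3})/B$. Then $\alpha_0\to0$ and $n\alpha_0\min(1,B\alpha_0)^2=k$. Let $\hat a$ maximize
\[
\sum_{n_1<i\le2n_1}\{y_i-F(0)\}\,1\{a^\top x_i'>0\}
\]
over a fixed maximal $\alpha_0$-separated subset of the unit sphere of $\R^k$. Let $\alpha=\alpha(a)$ be the angle in $L_2$ between $a^\top x_i'$ and $\eta_i$. Their signs differ with probability $\alpha/\pi$. The mean of a summand falls short of its value at the true direction by
\[
E\big[\,|F(\eta_i)-F(0)|\,;\ \mbox{the signs differ}\,\big]\asymp\alpha\min(1,B\alpha).
\]
This follows in polar coordinates from $|F(t)-F(0)|\asymp\min(1,|t|)$.

Some point of the net has $\alpha\le C\alpha_0$. At most $(C2^l)^k$ points have $2^l\alpha_0\le\alpha<2^{l+1}\alpha_0$. For large $l$, Bernstein's inequality shows that each of these scores at least as well as the first point with probability at most
\[
\exp\{-cn\alpha\min(1,B\alpha)^2\}\le e^{-c2^lk}.
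\]
Summing over $l$ gives $\alpha(\hat a)=O_p(\alpha_0)$.

Let $\omega\to\infty$ so slowly that $\omega\alpha_0\to0$ and $\omega=o(\nu_n)$, and put $r=\omega B\alpha_0$. Let $\cE'$ be the event that the eigenvalue bounds hold and $B\alpha(\hat a)\le r$. Then $P(\cE')\to1$, and $\cE'$ does not depend on $M$.

Write $D_M=D(r,\delta_M)$. We claim that, uniformly over small $M\ne\emptyset$,
\begin{equation}\label{DM}
nD_M\ge\gamma'm\ln p,\qquad\Delta_M=o(nD_M).
\end{equation}
It suffices to prove the theorem along subsequences on which $d\to0$ or $d\ge c$. If $d\to0$, choose $\omega$ so that also $r\to0$. Then $D_M\sim I_B(\delta_M)$ by Lemma \ref{info}(iv). If $d\ge c$, the same equivalence holds for $\delta_M\ge\omega r$. For $\delta_M<\omega r$, we have $1+r+\delta_M\le C\omega^2d$ and $\delta_M^2\ge mb^2$, so
\[
nD_M\ge\frac{cnmb^2}{B\omega^2d}=\frac{c\,\nu_n^2}{\omega^2}\,m\ln p .
\]
This proves the first claim. The second follows from the first, together with $D_M\ge c\delta_M^2/B^2$ and $k=o(n)$.

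\medskip
{\it Step 5: small nonempty $M$.} Decompose $X'\hat a$ uniquely as $\hat\eta_A\in E_A$ plus a vector in the span of $\tilde X(M)$. Then $\hat\eta_A$ is a function of $\cG$ and $y$. It also equals $X(A)$ times a vector that depends only on the first $2n_1$ observations. The vectors $Z$ and $U-\eta_A$ are fixed linear combinations of the columns of $\tilde X$, so they are $\cG$-measurable. Let $\zeta_i$ be new independent standard normal variables, and define
\[
W_i(\lambda)=\lambda_1\hat\eta_{A,i}+\lambda_2(U_i-\eta_{A,i})+\lambda_3\zeta_i,\qquad i>2n_1 .
\]
Form $\Lambda(\lambda)$ from these $N=n-2n_1$ observations, with parameters $r$ and $\delta_M$. Let $\mathcal T$ be the event that $\Lambda(\lambda)\ge(1-4\epsilon)nD_M$ for some $\lambda$ in the grid of mesh $n^{-10}$ in $[-4n^2,4n^2]^3$.

Under $P^M$, the variables $Z_i$, $i>2n_1$, are independent of $y$ and of all the $W_i(\lambda)$. Lemma \ref{test}(i) gives $P^M(\mathcal T)\le n^{40}e^{-(1-4\epsilon)nD_M}$. Hence, by (\ref{fine}) and (\ref{DM}),
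\[
P(\cB_M\cap\cE\cap\cE_M\cap\mathcal T)\le n^{C(m+1)}e^{\Delta_M}\Omega_MP^M(\mathcal T)\le e^{-\epsilon nD_M/2}\le n^{-2m}.
\]

It remains to bound $P(\mathcal T^c\cap\cE')$. Condition on the first $2n_1$ observations and suppose that $\cE'$ holds. There is $c_0\in[0,2B]$ such that $c_0\hat a^\top x_i'$ is within $r$ of $\eta_i$ in $L_2$. Projecting on $x_i^A$ shows that $c_0\hat\eta_{A,i}$ is within $r$ of $\eta_{A,i}$. In particular, $\hat\eta_{A,i}$ has standard deviation at least $1/4$.

Let $U_i'$ be the $L_2$ projection of $U_i$ on the two orthogonal variables $\hat\eta_{A,i}$ and $U_i-\eta_{A,i}$. Its variance $v_1$ is at least $v_0=B^2-\delta_M^2-r^2$. Put
\[
W_i=(v_0/v_1)U_i'+(v_0-v_0^2/v_1)^{1/2}\zeta_i .
\]
This equals $W_i(\lambda^*)$ for some $\lambda^*\in[-4B,4B]^3$, and $\var(W_i)=\cov(W_i,U_i)=v_0$. Thus $W_i$, $Z_i$ and $U_i-W_i$ are independent, and the last has variance $r^2$. Lemma \ref{test}(ii) therefore applies. It gives $\Lambda(\lambda^*)\ge(1-3\epsilon)nD_M-1$ outside an event of probability $n^{-2m}$.

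Finally, $\Lambda$ is $Cn^2$-Lipschitz in each $W_i$. With probability at least $1-e^{-n}$, all the variables that multiply $\lambda_1,\lambda_2,\lambda_3$ are bounded by $n^3$. Rounding $\lambda^*$ to the grid then changes $\Lambda$ by at most 1. So $P(\mathcal T^c\cap\cE')\le n^{-2m}+e^{-n}$. Summing the bounds of Steps 2, 3 and 5 over $M$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
(1) Choose $\epsilon>0$ and $M$ with $nI_B(\delta_M)\le(1-2\epsilon)m\ln p$, where $m=|M|$. Keep the coefficients in $A=s_0\setminus M$ in place, and move those in $M$ to random distinct positions outside $A$. We may replace $y$ by $y^*$, since they agree with probability at least $1-1/n$.

Form $\Lambda$ with $N=n$, $r=0$, $W=X(A)\beta^A$ and $Z=\eta-W$. It is the log likelihood ratio with respect to a law under which the data are independent of the positions. Hence the probability of correct selection is at most
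\[
P\{\Lambda>(1-\epsilon)m\ln p\}+p^{(1-\epsilon)m}\Big/\binom{p-k+m}m+\frac1n .
\]
This tends to 0 by Lemma \ref{test}(ii) and C1.

\medskip
(2) By part (1) and a passage to subsequences, we may assume $\rho_n\ge1/2$. Put $d=kB/n$, so that $b=\nu_nd\sqrt{\ln p/k}$. Lemma \ref{info}(ii), applied to the weakest coefficient, gives $b\ge cd\ln p/k$. Hence $k/\ln p\to\infty$ and $d/k\le b=o(d)$.

Let $s_1$ index the $\lceil k/2\rceil$ strongest coefficients, so that $\|\beta^{s_1}\|^2\ge B^2/2$. The same lemma, applied to $M=s_0\setminus s_1$, gives $|\beta_j|\ge cd\ln p/\sqrt k$ for all $j\in s_1$.

\medskip
{\it Step 1: a prior on $\mathcal N$.} Let $q=|s_1|-1$. Draw $w$ from $N(0,d^2I/q)$ on the orthogonal complement of $\beta^{s_1}$ in $\R^{s_1}$, conditioned on the convex set
\[
\{\|w\|\le2d,\ |w_j|\le\epsilon|\beta_j|\mbox{ for all }j\in s_1\}.
\]
This set has probability tending to 1. Add $w$ to $\beta^{s_1}$. Move the weakest coefficient to a position $j^*$ that is uniform among the $p-k+1$ available ones. The resulting vector lies in $\mathcal N$, and
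\[
y_i=1\{t_i+z_i^\top w+Z_i\ge0\}.
\]
Here $Z_i=\pm bx_{ij^*}$, the vector $z_i\sim N(0,I_q)$ is the projection of $x_i^{s_1}$, and $t_i$ collects $-\xi_i$ and the terms with fixed coefficients. The variables $t_i,z_i,Z_i$ are independent, and $t_i$ has density at most $C/B$.

By Fano's inequality, it suffices to prove $I(j^*;y,X)=o(\ln p)$. Reveal the $\xi_i$, and use the chain rule and the independence of the $Z_i$. This gives
\[
I(j^*;y,X)\le I(y;Z|t,z)\le\sum_iI(y;Z_i|t,z,Z_{-i})=nI(y_n;Z_n|t,z,Z_{-n},y_{-n}).
\]
Let $\mu$ be the law of $w$ given $(t_i,z_i,Z_i,y_i)_{i<n}$. It is a Gaussian law conditioned on a convex set. Given $z_n$, let $G$ be the distribution function of $-z_n^\top w$ under $\mu$. Its density is log-concave. Let $G_b$ be its convolution with $N(0,b^2)$. Integrating over $t_n$, we obtain
\[
I(j^*;y,X)\le\frac{Cn}B\,E\Psi,\qquad\Psi=\int\{h(G_b(t))-h(G(t))\}\,dt .
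\]
We will show that $E\Psi\le Cb^2/d$. The right side is then at most $C\nu_n^2\ln p$, as required.

Revealing $w$ shows that always $\Psi\le b\int h(\Phi(t))dt$. Since $b\ge d/k$, we may therefore discard events of probability $O(1/k)$.

\medskip
{\it Step 2: $\mu$ has spread of order $d$.} Let $\tau_i=t_i+Z_i$, and define the probability function $Q(y_{-n})=\prod_{i<n}[1+\exp\{-(2y_i-1)\tau_i/d\}]^{-1}$. Given $w$, the variable $-\ln Q$ is a sum of independent nonnegative terms, bounded by
\[
e^{-|\tau_i|/d}+(|\tau_i|/d)\,1\{|\tau_i|\le|z_i^\top w|\}.
\]
Their first two moments are at most $Cd/B=Ck/n$. So $-\ln Q\le Ck$ with probability $1-O(1/k)$.

With probability at least $1-e^{-k}$, the conditional probability of the observed $y_{-n}$ given $(t,z,Z)$ is at least $e^{-k}Q(y_{-n})$. On these two events, Bayes' formula bounds the density of $\mu$ by $e^{Ck}(2\pi d^2/q)^{-q/2}$. Let $T$ be the trace of the covariance of $\mu$. The differential entropy of $\mu$ is at most $\frac q2\ln(2\pi eT/q)$. Hence $T\ge cd^2$.

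\medskip
{\it Step 3: $G$ is nearly normal.} We use the second moment argument of Diaconis and Freedman (1984). The inequality of Brascamp and Lieb (1976) gives $\var_\mu\,\varphi\le(d^2/q)E_\mu\|\nabla\varphi\|^2$ for smooth $\varphi$. So the covariance of $\mu$ is at most $d^2I/q$, and $T\le d^2$. By Chebyshev's inequality over $z_n$, the variance of $G$ lies in $[T/2,2T]$ with probability $1-O(1/k)$.

Center $\mu$ and measure lengths in units of $\sqrt T$. In these units $1/k\le b\le1/2$, and we must show that $\Psi$ has mean at most $Cb^2$ over the retained $z_n$. For independent $w,w'\sim\mu$, the Brascamp--Lieb inequality gives
\[
E\big|\|w\|^2-1\big|+E\big|\|w-w'\|^2-2\big|\le Ck^{-1/2}.
\]
Let $\hat G$ be the characteristic function of $G$. Averaging over $z_n$,
\[
E|\hat G(t)-e^{-t^2/2}|^2=Ee^{-t^2\|w-w'\|^2/2}-2e^{-t^2/2}Ee^{-t^2\|w\|^2/2}+e^{-t^2}\le Ct^2k^{-1/2}.
\]
Put $\kappa=\sup_t|G(t)-\Phi(t)|$. Esseen's smoothing inequality, with cutoff $k^{1/8}$, gives $E\kappa\le Ck^{-1/8}$.

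\medskip
{\it Step 4: bounding $\Psi$.} For a log-concave density, the function $H(u)=G'(G^{-1}(u))$ is concave on $(0,1)$ (Bobkov (1996)). It is also bounded by the reciprocal of the standard deviation (Lov\'asz and Vempala (2007)), so $H\le\sqrt2$.

Let $u\le1/2$ and $v=\max(u,4\kappa)$, and suppose first that $v\le1/4$. By concavity, $H\ge H(u)/2$ on $[v,2v]$. So the interval $[G^{-1}(v),G^{-1}(2v)]$ has length at most $2v/H(u)$. Its normal probability is at least $v/2$, and on it $\Phi'\le C\sqrt\Phi\le C\sqrt v$. Its length is therefore at least $c\sqrt v$, which gives $H(u)\le C\sqrt v$. This bound is trivial if $v>1/4$. By the same argument in the other tail,
\begin{equation}\label{profile}
H(u)\le C\left(\sqrt{\min(u,1-u)}+\sqrt\kappa\right),\qquad0<u<1 .
\end{equation}

Let $a=b^8$ and $h_a(u)=h(a+(1-2a)u)-h(a)$. Then $0\le h-h_a\le\min\{h,h(a)\}$. By $h(u)\le Cu^{3/4}$ and Chebyshev's inequality, replacing $h$ by $h_a$ reduces $\Psi$ by at most
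\[
C\int\min(|t|^{-3/2},b^6)\,dt\le Cb^2 .
\]
Apply (\ref{lsi}) to $a+(1-2a)G$ and integrate over the location. With (\ref{profile}), this yields
\[
\Psi\le Cb^2+Cb^2\int_0^1\frac{H(u)}{\min(u,1-u)+a}\,du\le Cb^2(1+\sqrt\kappa\,\ln k).
\]
Since $E\sqrt\kappa\le Ck^{-1/16}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fail}]
We apply the geometric argument of Cand\`es and Sur (2020) to an underfitted model. Let $A$ be $s_0$ without its weakest covariate, and put $\alpha=(1+b)/B$. Then $n\alpha=o(k)$, so $\alpha\to0$.

Write $E(\eta_i|x_i^A)=B_Au_i$ with $u_i\sim N(0,1)$. Then $B_A\sim B$ and $y_i=1\{\xi_i'\le B_Au_i\}$, where $\xi_i'$ is independent of $x_i^A$ and $E|\xi_i'|^3\le C(1+b)^3$. Let $\sigma_i=2y_i-1$. Whiten $x_i^A$ so that its first coordinate is $u_i$. The other coordinates, multiplied by $\sigma_i$, form the columns of a standard Gaussian $(k-2)\times n$ matrix $\Gamma$ that is independent of $(u,y)$.

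If $A$ does not separate the data, Gordan's theorem of the alternative shows that $\Gamma w=0$ for some $w$ in
\[
\mathcal K=\Big\{w\ge0:\ \|w\|=1,\ \sum_iw_i\sigma_iu_i=0\Big\}.
\]
For $\zeta\sim N(0,I_n)$ and $w\in\mathcal K$, we have $\zeta^\top w\le\{\sum_i(\zeta_i-\sigma_iu_i/\alpha)_+^2\}^{1/2}$. Since $\sigma_iu_i<0$ implies $|u_i|\le|\xi_i'|/B_A$,
\[
E(\zeta_i-\sigma_iu_i/\alpha)_+^2\le E(\zeta_i-|u_i|/\alpha)_+^2+2E\big[1+u_i^2/\alpha^2;\ |u_i|\le|\xi_i'|/B_A\big]\le C\alpha .
\]
So the Gaussian width $\mathcal W=E_\zeta\sup_{w\in\mathcal K}\zeta^\top w$ is at most $O_p(\sqrt{n\alpha})=o_p(\sqrt k)$.

Gordon's (1988) theorem states that $\min_{w\in\mathcal K}\|\Gamma w\|\ge\sqrt{k-3}-\mathcal W-t$ with probability at least $1-e^{-t^2/2}$. Taking $t=\sqrt k/2$ shows that $A$ separates the data with probability tending to 1. The supremum of the likelihood over $A$ is then 1, the largest possible value, and $A$ has a smaller penalty than $s_0$.
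\end{proof}

\begin{proof}[Proof of Corollary \ref{minimax}]
For any member of the class, Lemma \ref{info}(i) gives
\[
I_B(\delta_M)\ge I_B(b\sqrt{|M|})\ge(|M|/k)\,I_B(b\sqrt k).
\]
So $\rho_n\ge R_n$. By Lemma \ref{info}(ii), $\nu_n\ge cR_n\sqrt{\ln p}$. If $\liminf R_n>1$, Theorem \ref{suff} therefore applies to every sequence of members, which proves uniform consistency.

For the converse, take $\Sigma=I$, with $k-1$ coefficients equal to $b$ and one equal to $\{B^2-(k-1)b^2\}^{1/2}$. Then $\rho_n\le kR_n/(k-1)$, and Theorem \ref{nec}(1) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
Since $b\le B/\sqrt k$, the assumption implies $n\ge n_1$. The last batch has size at least $n/4$. Let $\theta=\beta/B$ and $\tau_l=\|\theta_l-\theta\|$. Given $\theta_{l-1}$, the mean of $v_l$ is $\lambda\theta$, where $\lambda=2BEf(\eta_1)\ge c$.

A summand in $v_l$ vanishes unless $x_i$ lies in the wedge between $\theta$ and $\theta_{l-1}$, or $|x_i^\top\theta|\le|\xi_i|/B$. Use polar coordinates for the first event, and integrate over $x_i^\top\theta$ for the second. It follows that each coordinate of a summand has $j$th absolute moment at most $C^jj!(\tau_{l-1}+1/B)$. By Bernstein's inequality, with probability tending to 1, for all $l$,
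\begin{equation}\label{sup}
\|v_l-\lambda\theta\|_\infty\le C\left\{\sqrt{(\tau_{l-1}+1/B)\ln p/n_l}+\ln p/n_l\right\}.
\end{equation}
After thresholding and normalization,
\[
\tau_l\le C\sqrt k\,\|v_l-\lambda\theta\|_\infty\le\tfrac14(\tau_{l-1}+1/B)+C'k\ln p/n_l ,
\]
where we may take $C'\ge1$. Induction gives $\tau_l\le1/B+2C'k\ln p/n_l$. In the last batch, (\ref{sup}) is therefore at most $C\{\sqrt{\ln p/(nB)}+\sqrt k\ln p/n\}$. By assumption this is less than $\lambda b/(2B)$, so the $k$ largest coordinates are those in $s_0$.
\end{proof}

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Barber, R.~F., Drton, M. and Tan, K.~M. (2016). Laplace approximation in high-dimensional Bayesian regression. In {\it Statistical Analysis for High-Dimensional Data}. Springer.
\item Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. {\it Ann. Probab.} {\bf 24}.
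\item Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\it J. Funct. Anal.} {\bf 22}.
\item Cand\`es, E.~J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. {\it Ann. Statist.} {\bf 48}.
\item Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv preprint.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. {\it Biometrika} {\bf 95}.
\item Chen, J. and Chen, Z. (2012). Extended BIC for small-$n$-large-$P$ sparse GLM. {\it Statist. Sinica} {\bf 22}.
\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. {\it Ann. Statist.} {\bf 12}.
\item Ghosal, S., Ghosh, J.~K. and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. {\it Ann. Statist.} {\bf 28}.
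\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. {\it Lecture Notes in Math.} {\bf 1317}.
\item Gross, L. (1975). Logarithmic Sobolev inequalities. {\it Amer. J. Math.} {\bf 97}.
\item Gr\"unwald, P., Henzi, A. and Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. {\it J. Amer. Statist. Assoc.} {\bf 119}.
\item Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. {\it Conference on Learning Theory}.
\item Jacques, L., Laska, J.~N., Boufounos, P.~T. and Baraniuk, R.~G. (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. {\it IEEE Trans. Inform. Theory} {\bf 59}.
\item Jin, Y., Kim, Y.-H. and Rao, B.~D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. {\it IEEE Trans. Inform. Theory} {\bf 57}.
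\item Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. {\it Sankhya A}.
\item Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.
\item Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
\item Liang, F., Paulo, R., Molina, G., Clyde, M.~A. and Berger, J.~O. (2008). Mixtures of $g$ priors for Bayesian variable selection. {\it J. Amer. Statist. Assoc.} {\bf 103}.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\it Random Structures Algorithms} {\bf 30}.
\item Luo, S. and Chen, Z. (2011). Selection consistency of EBIC for GLIM with non-canonical links and diverging number of parameters. arXiv preprint.
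\item Manski, C.~F. (1975). Maximum score estimation of the stochastic utility model of choice. {\it J. Econometrics} {\bf 3}.
\item Matsumoto, N. and Mazumdar, A. (2024). Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. {\it J. ACM} {\bf 71}.
\item Mazumdar, A. and Sangwan, N. (2025). Exact recovery of sparse binary vectors from generalized linear measurements. arXiv:2502.16008.
\item Neykov, M., Liu, J.~S. and Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. {\it J. Mach. Learn. Res.} {\bf 17}.
\item Saban\'es Bov\'e, D. and Held, L. (2011). Hyper-$g$ priors for generalized linear models. {\it Bayesian Anal.} {\bf 6}.
\item Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. {\it IEEE Trans. Inform. Theory} {\bf 63}.
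\end{description}
}

\end{document}
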